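# Map Learning from a Single Repeated Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Basye and Dean stated that a robot which moves unreliably, and which recognizes only a few landmarks, can still learn nearly shortest routes between all of the landmarks in polynomial time. Their argument has three stages of exploration, each with its own analysis. We give a proof that uses one experiment and one tail estimate. A wrong description of a route can arise only from a movement error, so the robot approves it at exactly its false-alarm rate. It approves the right description more often. We also show by example that the two conventions we use to complete the original model cannot be dropped.

## 1 Introduction

A robot explores a graph in which most vertices look alike. It sometimes leaves a vertex by an edge other than the one it chose. After trying to follow a path, it can guess, a little better than chance, whether it really followed that path. The main theorem of Basye and Dean [1989] says that such a robot can efficiently learn to give directions between any two of the vertices that it is able to recognize.

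Their procedure first finds the landmarks, then collects candidate paths, and then tests each candidate by repeated traversal. In this paper, the robot only wanders, tries a random plan, and writes down what it saw and what it guessed. It does the same thing in every trial, and never has to find its way back to a chosen place. A single comparison of approval rates extracts the map from its notes. The complete proof, including the bound on the length of the answers, is in Section 3.

## 2 Spatial Modeling

The world is a connected undirected graph $G=(V,E)$ with $2\le |V|\le n$ and with all degrees at most $d$. Parallel edges are allowed. The edges at each vertex carry distinct labels, which the robot can read while it stands there. Labels at different vertices need not be related. A *path*, which may repeat vertices, is specified by its first vertex and a sequence of labels.

Some vertices are *landmarks*. At a landmark the robot sees a name that belongs to that vertex alone, and elsewhere it sees a blank. Every vertex is within distance $r$ of a landmark. We call $G$ a *landmark graph*. The robot is given $n$, $d$ and $r$, which the original procedure also needs in order to size its experiments.

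### 2.1 Modeling Uncertainty

Whatever has happened before, the robot takes the edge it attempts with probability at least $\alpha>\frac12$. Otherwise it *slips* onto another edge at the same vertex. After attempting a path, it makes one guess, *yes* or *no*, as to whether it traversed that path. It knows a number $\gamma>\frac12$ that measures the quality of these guesses.

Basye and Dean do not fully specify where slips lead, or how the robot guesses after a slip. We use the following conventions, in which probabilities are conditional on the entire past.

**(M)** If the robot chooses its direction uniformly at random, then the edge it actually takes is also uniformly distributed.

**(G)** After an attempt with no slip, the guess is *yes* with probability at least $\gamma$. After an attempt with a slip, it is *yes* with a fixed probability $\beta\le\frac12$, which the robot need not know.

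Convention (M) holds, for instance, in Basye and Dean's grid example, where slips are spread evenly over the other edges. We use it only to conclude that random motion reaches each landmark in polynomial time, which their proof takes for granted. Convention (G) includes a guess that is correct with probability $\gamma$, as the case $\beta=1-\gamma$. Section 4 shows that the theorem becomes false if either convention is omitted.

## 3 Map Learning

The robot *learns the global connectivity of $G$ within a factor $K$* if, for any two landmarks $u$ and $v$, it can supply a path from $u$ to $v$ of length at most $K\cdot\mathrm{dist}(u,v)$.

We use two standard facts. First, a simple random walk on $G$, started anywhere, reaches any given vertex in an expected number of steps at most $2|E|(|V|-1)$ [Aleliunas *et al.*, 1979]. This is less than
$$H=dn^2 .$$

Second, we use the Azuma–Hoeffding inequality [Hoeffding, 1963; Azuma, 1967]. Suppose that $X_1,\dots,X_N$ are revealed in turn and take values in a fixed interval of length 1. Let $\mu_i$ be the expectation of $X_i$ given the past. Then for $\theta>0$, each of the events $\sum_i(X_i-\mu_i)\ge\theta$ and $\sum_i(X_i-\mu_i)\le-\theta$ has probability at most $e^{-2\theta^2/N}$.

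We first show that it is enough to know the short paths, and then show how to learn them.

**Lemma 1** *Let $k>2r$ be an integer. Any two distinct landmarks $u$ and $v$ are joined by a path of length at most $\frac{k}{k-2r}\,\mathrm{dist}(u,v)$ that is a concatenation of landmark-to-landmark paths, each of length at most $k$.*

**Proof:** Put $\ell=\mathrm{dist}(u,v)$ and $s=k-2r$. On a shortest path from $u$ to $v$, mark the interior vertices at distances $s,2s,\dots$ from $u$. At each mark, insert a detour to a nearest landmark and back. These landmarks divide the new path into pieces of length at most $s+2r=k$. There are fewer than $\ell/s$ marks, so the total length is at most $\ell+2r\ell/s=k\ell/s$. ∎

**Lemma 2** *For every integer $k\ge1$ and every $0<\delta<1$, there is a procedure that, with probability at least $1-\delta$, lists exactly the landmark-to-landmark paths of lengths $1,\dots,k$, together with their endpoints. Its running time is polynomial in $n$, $(2d)^k$, $\frac1{2\gamma-1}$ and $\log\frac1\delta$.*

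**Proof:** A *plan* is a sequence $w\in\{1,\dots,d\}^k$. To execute it, the robot makes $k$ moves. At move $j$ it attempts the $w_j$-th available label in alphabetical order, or the last label if there are fewer than $w_j$. From a given vertex, a plan thus prescribes a path of length $k$, and every such path is prescribed by some plan.

The *record* of an execution of $w$ from a landmark $u$ consists of $u$, $w$, the labels attempted, and the name or blank seen after each move. Each pair $(u,w)$ has one *true* record, namely the one produced when there is no slip. Its other possible records are *false*. It suffices to find the true records, because the required paths are exactly their initial segments that end at a landmark.

Set
$$p=\frac1{4H(2d)^k},\qquad \eta=\Bigl(\gamma-\frac12\Bigr)p,\qquad N=\Bigl\lceil\frac{2}{\eta^{2}}\ln\frac{nd^{2k}}{\delta}\Bigr\rceil,\qquad \theta=\frac{N\eta}2 .$$
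The robot performs the following trial $N$ times, each time starting wherever it happens to be.

1. Choose $t$ uniformly from $\{0,\dots,2H-1\}$, and make $t$ moves in uniformly random directions.
2. Execute a uniformly random plan, and guess whether the prescribed path was traversed. If the execution began at a landmark, file the guess under its record.

Let $T_x$ be the number of guesses filed under the record $x$, and let $Y_x$ be the number of these that are *yes*. For each pair $(u,w)$, the robot selects, among its records with $T_x>0$, one that maximizes the *score*
$$\frac{Y_x-\theta}{T_x}.$$

To analyze this rule, fix $(u,w)$. Whatever the past, a trial executes $w$ from $u$ without a slip with probability at least $p$. Indeed, by (M) and Markov's inequality, the walk of step 1, if continued, would reach $u$ in fewer than $2H$ moves with probability at least $\frac12$. In that case $t$ equals the time of first arrival with probability $\frac1{2H}$. The plan is then $w$ with probability $d^{-k}$, and its execution has no slip with probability at least $2^{-k}$.

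Now consider $Z_x=Y_x-\beta T_x$. Each trial changes $Z_x$ by $1-\beta$, $-\beta$ or $0$. Condition on everything up to the guess in a trial that is filed under $x$. By (G), the expected change is $0$ if the execution had a slip, and at least $\gamma-\frac12$ if it had none. A false record can arise only through a slip. Hence, given the earlier trials, the expected change in $Z_x$ is

- exactly $0$ if $x$ is false, and
- at least $\eta$ if $x$ is true.

Since $N\eta=2\theta$, the Azuma–Hoeffding inequality shows that any one record violates
$$Z_x<\theta\ \text{ if $x$ is false},\qquad Z_x>\theta\ \text{ if $x$ is true} \tag{1}$$
with probability at most $e^{-N\eta^2/2}\le\delta/(nd^{2k})$. A record is determined by $u$, $w$ and the path actually taken, so at most $nd^{2k}$ records are possible. With probability at least $1-\delta$, therefore, (1) holds for all of them.

Suppose it does. Then every true record has $T_x>0$. The score equals $\beta+(Z_x-\theta)/T_x$, so true records score above $\beta$ and false records score below $\beta$. The robot thus selects exactly the true records. It makes at most $N(2H+k)$ moves, and the bookkeeping is polynomial in this number. ∎

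**Theorem 1** *Fix an integer $c>2$ and the degree bound $d$. With probability at least $1-\delta$, the robot can learn the global connectivity of any landmark graph within a factor $\frac{c}{c-2}$. The time required is polynomial in $n$, $\frac1{2\gamma-1}$ and $\log\frac1\delta$, and exponential in $r$.*

**Proof:** Apply Lemma 2 with $k=\max(cr,1)$. Regard each listed path as an arc between two landmarks, weighted by its length, and answer queries by computing shortest paths in this network. If the list is correct, every answer is a path in $G$. By Lemma 1, its length is within a factor $\frac{k}{k-2r}\le\frac{c}{c-2}$ of the shortest. ∎

This is Basye and Dean's Theorem 1, with the approximation factor from their Lemma 1. The probability $1-\delta$ covers all queries simultaneously, and the dependence on $\frac1\delta$ improves from polynomial to logarithmic. The same trials also give their corollary.

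**Corollary 1** *If every vertex is a landmark and the robot is given $\alpha$, then it can learn all the labeled edges of $G$ with probability at least $1-\delta$, without using guesses. The time required is polynomial in $n$, $d$, $\frac1{2\alpha-1}$ and $\log\frac1\delta$.*

**Proof:** Run the trials with $k=1$, using $\eta=\frac{2\alpha-1}{4Hd}$ in the formula for $N$. Select the most frequent record of each pair $(u,w)$. For a fixed pair, count $+\frac12$ whenever its true record occurs and $-\frac12$ whenever one of its false records occurs. A trial executes $w$ from $u$ with probability at least $\frac1{4Hd}$, so its conditional expected contribution is at least $\eta/2$. The total is therefore positive except with probability at most $e^{-N\eta^2/2}\le\delta/(nd^2)$. There are at most $nd$ pairs. ∎

## 4 Discussion

The original procedure accepts a candidate path if most of the attempts that arrive at its destination are followed by a *yes*. But an attempt can slip and still arrive. If only a fraction $q$ of the arrivals are free of slips, then a guess of accuracy $\gamma$ approves a real path at the rate $1-\gamma+(2\gamma-1)q$. This is below one half whenever $q<\frac12$. Lucky arrivals need no separate treatment in our proof, because they contribute nothing to the expectation of $Z_x$.

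The rest of this section explains the two conventions and is not needed for the proof.

If (M) is omitted, the proof works unchanged with any integer $H$, known to the robot, that bounds the expected time for randomly directed motion to reach any given landmark from any situation. Without such a bound, learning can take exponential time, even with perfect guesses.

**Example 1.** Take layers $0,\dots,m$ of three vertices each, and join consecutive layers completely. Each layer has one landmark and two blank *twins*, so $r=1$ and $d=6$. In an inner layer, labels $1,2,3$ lead forward from one twin and backward from the other, while labels $4,5,6$ do the opposite. Each move succeeds with probability $0.55$. In an inner layer, a failed backward attempt takes another backward edge, and a failed forward attempt lands on a uniformly random twin in the preceding layer. The robot starts in layer 0.

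Divide the moves into rounds. A round is a single move, except that a failed forward attempt from one of the layers $2,\dots,m-1$ is grouped with the next move. The robot cannot know which twin it landed on, so that next move is aimed forward with probability exactly $\frac12$.

Consider a round starting in layers $2,\dots,m-1$. If it begins with a backward attempt, the layer decreases by 1. Otherwise the layer changes by $+1$, $0$ or $-2$, with probabilities $0.55$, $0.12375$ and $0.32625$. Since
$$0.55\,(1.1)+0.12375+0.32625\,(1.1)^{-2}<1,$$
the quantity $1.1^{\text{layer}}$ is a supermartingale over these rounds, under any strategy. An excursion from layer 2 therefore reaches layer $m$ before a round ends below layer 2 with probability at most $1.1^{2-m}$. So $T$ moves reach layer $m$ with probability at most $T\cdot1.1^{2-m}$.

Until it gets there, the robot has no information about which vertex of layer $m$ is the landmark. For one of the three placements, its directions to that landmark are correct with probability at most $\frac13+T\cdot1.1^{2-m}$.

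Next we turn to (G). It is not enough to prescribe the guess only after successful attempts. Nor is it enough to bound a false-alarm rate that may vary with the kind of slip.

**Example 2.** The vertices are $(i,x)$, with column $i\in\{1,2,3\}$ and row $x\in\mathbb Z_3$. Columns 1 and 3 are the landmarks, and the robot starts at $(1,0)$. For $s=\pm1$ and $a\in\mathbb Z_3$, the label $(s,a)$ leads from $(i,x)$ to $(i+s,x+a)$ whenever that column exists.

There are two worlds, $\sigma=\pm1$. In world $\sigma$, an attempt at $(s,a)$ is carried out as $(s,a+\sigma s)$ with probability $\frac13$, and correctly otherwise. Both worlds satisfy (M). Landmarks are named by their coordinates, except that in world $-1$ the vertex $(3,x)$ is named $(3,x+1)$.

The robot sees a landmark after every second move. Let $\xi,\xi'\in\{0,1\}$ indicate slips in two such moves, and consider the change in the named row minus the sum of the two attempted values of $a$.

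- On a crossing from left to right, this is $\xi+\xi'$ in one world and $1-\xi-\xi'$ in the other. Both have distribution $(\frac49,\frac49,\frac19)$ on $\mathbb Z_3$.
- On a crossing from right to left, both quantities are negated.
- On a return to the same column, it is $\pm(\xi-\xi')$, which is symmetric.

If the guesses ignore the slips, say by being *yes* with probability $\gamma$ every time, then the worlds are indistinguishable. Yet no label sequence leads from $(1,0)$ to the landmark named $(3,0)$ in both. Every procedure therefore fails in one of the worlds with probability at least $\frac12$.

Now double every edge, and let each move independently take the wrong copy with probability $\frac15$. Then (M) still holds and $\alpha=\frac8{15}$. After an attempt of $j\ge1$ moves, let the probability of *yes* be $\frac59$ if there was no slip, $0$ if the only slips were wrong copies, and $\frac59(\frac45)^j\le\frac49$ otherwise. Every guess is now correct with probability at least $\frac59$. But conditional on any pattern of row slips, the probability of *yes* is $\frac59(\frac45)^j$, and wrong copies have no other visible effect. The worlds remain indistinguishable.

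## 5 Related Work

The model, the theorem and its corollary are due to Basye and Dean [1989], as is the use of random walks and randomly chosen directions to explore a landmark graph. They refer to Basye, Dean and Vitter [1989] for the factor $\frac{c}{c-2}$. Our Lemma 1 is the natural detour argument for that factor, and we claim no novelty for it. Basye and Dean also discuss a robot that knows with certainty the label by which it enters each vertex. That is a different model, and neither our procedure nor our examples provide this information.

The report of Basye, Dean and Vitter has a journal version [1997]. Basye, Dean and Kaelbling [1995] treat errors of perception and action as problems of automaton identification. Dean *et al.* [1995] learn automata with noisy outputs and reliable transitions. Our description of these works rests on their abstracts, and our detailed comparison is with Basye and Dean [1989]. We know of no simpler proof of their theorem in the literature.

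Subtracting a fixed noise rate so that errors cancel in expectation is a familiar device in learning with random classification noise [Angluin and Laird, 1988; Kearns, 1998], and our score is a form of lower confidence bound. What we add is the observation that all false records share one approval rate, which every true record exceeds. This allows one repeated trial to replace the separate stages of identification, selection and filtering.

## References

[Aleliunas *et al.*, 1979] R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász, and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. In *Proceedings of the 20th Symposium on Foundations of Computer Science*, pages 218–223, 1979.

[Angluin and Laird, 1988] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2:343–370, 1988.

[Azuma, 1967] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

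[Basye and Dean, 1989] K. Basye and T. Dean. Map learning with indistinguishable locations. In *Proceedings of the Fifth Workshop on Uncertainty in Artificial Intelligence*, 1989. arXiv:1304.1492.

[Basye, Dean and Kaelbling, 1995] K. Basye, T. Dean, and L. P. Kaelbling. Learning dynamics: system identification for perceptually challenged agents. *Artificial Intelligence*, 72:139–171, 1995.

[Basye, Dean and Vitter, 1989] K. Basye, T. Dean, and J. S. Vitter. Coping with uncertainty in map learning. Technical Report CS-89-27, Brown University, 1989. See also *Proceedings IJCAI-89*.

[Basye, Dean and Vitter, 1997] K. Basye, T. Dean, and J. S. Vitter. Coping with uncertainty in map learning. *Machine Learning*, 29:65–88, 1997.

[Dean *et al.*, 1995] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18:81–108, 1995.

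[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[Kearns, 1998] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006, 1998.
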